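# Sharp copy thresholds for locating a bright mode of a thermal Gaussian state

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ copies of a $d$-mode thermal Gaussian state with occupation covariance $aI+\theta vv^*$. The constants $a,\theta>0$ are fixed and known, the unit vector $v$ is unknown, and $d/N\to y\in(0,\infty)$. Over all collective measurements, the optimal mean squared overlap with $v$ converges to
$$\frac{(\theta^2-ya(1+a))_+}{\theta(\theta+y(1+a))}.$$
The bright mode can be detected with vanishing errors when $\theta^2>ya(1+a)$, and cannot when $\theta^2<ya(1+a)$. We then consider protocols that measure at most $k$ copies at a time, with $k$ fixed and only classical memory between blocks. Even with non-Gaussian measurements and unlimited adaptivity, their optimal overlap tends to zero when $\theta^2<y(1+a)^2$. Heterodyne detection followed by principal component analysis succeeds above this value. Thus, at every fixed background occupation, collective measurement lowers the critical number of copies for recovery by exactly the factor $1+a^{-1}$, and no fixed block size lowers it at all. The collective results use a Schur measure and last-passage percolation. The converse for blocks tracks the posterior by a Gaussian law in relative entropy.

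**Keywords.** Quantum estimation; thermal Gaussian states; spiked covariance; collective measurements; adaptive measurements.
**MSC 2020.** 62H25, 62C20, 60B20, 81P50.

## 1 Introduction

An incoherent source observed against a uniform thermal background raises the occupation of one mode of the field. Suppose the background has mean occupation $a$ in each of $d$ modes and the source adds $\theta$ photons to the mode $v$. The occupation covariance is then $aI+\theta vv^*$. When $v$ is known, one counts photons in that mode. We ask how many copies of the field are needed to find an unknown $v$, and how this number depends on the ability to measure copies jointly.

The question arises from Schubr's analysis of polynomial energies of thermal states [19]. With $\gamma=1+a^{-1}$, the worst degree-$n$ energy costs order $\gamma n^2$ copies under collective measurements and order $\gamma^2n^2$ under heterodyne detection. The hardest instance there has one mode, and separate photon counts are optimal for it. That comparison therefore leaves open whether the factor $\gamma$ is the value of joint measurement or only a weakness of one receiver. For an unknown bright mode, we show that it is exactly the value of joint measurement over measurement in blocks of bounded size.

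Fix $a$ and $\theta$, and let $N$ and $d$ grow proportionally. Our first conclusion is the limit of the best overlap with $v$ over all collective measurements. It is positive exactly when the limit of $N/d$ exceeds $a(1+a)/\theta^2$. The same number is the threshold for detection. Our main conclusion concerns adaptive protocols that measure a bounded number of copies at a time and keep only classical records. Their recovery threshold is $(1+a)^2/\theta^2$, which is the heterodyne threshold. Strictly between the two values, a collective measurement finds a mode carrying a positive fraction of the source light, while every such protocol finds a vanishing fraction on average over $v$.

**Earlier work and what is added.** For classical Gaussian samples, the eigenvalue transition is due to Baik, Ben Arous and Péché [1]. The eigenvector overlap is computed in [16, 2], and the impossibility of reliable detection below the transition is proved in [15, 17]. These results cover heterodyne records. They give no converse over quantum measurements.

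For tomography of Gaussian states, collective measurements need order $d^2$ copies at fixed accuracy [3]. Chen, Mele, Mele and Preskill [4] show that, under an occupation floor $a$, adaptive single-copy tomography needs order $d^2\min(d,\gamma)$ copies and that heterodyne detection attains this order. They also treat blocks of copies near the vacuum and ask about structured tasks. Further comparisons of single-copy and entangled measurements appear in [18]. The rates in [3, 4] hold up to unspecified constants, and at fixed $a$ they agree. Here we identify both constants for a structured task, where their difference separates positive overlap from none.

Our collective measurement is Keyl's highest-weight measurement [12], which O'Donnell and Wright analyzed for tomography and principal components [14]. Its optimality for one spike, Proposition 3.1, is a short symmetry argument. It is related to the optimality of purity amplification for depolarized states [13]. The outlier in the first row of the measured Young diagram is a known last-passage phenomenon; compare [1]. To our knowledge, the limiting quantum overlap, the matching detection converse and the sharp threshold for adaptive blocks are new.

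**Measurement classes and proof route.** A thermal state is a mixture of coherent states, so every measurement is a classical channel applied to latent Gaussian amplitudes. The commutation relations force such a channel to leave a definite posterior variance in every complex direction. This is the only quantum input to the converse for blocks. The difficulty is adaptivity: a measurement tuned to a non-Gaussian posterior for $v$ can be much better than heterodyne detection. We show that, below the threshold, no protocol can create such a posterior. The argument follows Yau's relative entropy method [21]. It also uses covariance reduction by a weak Gaussian observation [7, 6] and the approximate normality and linearity of random projections [5, 9].

Section 3 computes the optimal collective overlap, and Section 4 treats detection. Section 5 proves the converse for blocks. Section 6 gives numerical comparisons and states the limits of the results.

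## 2 Experiment and main results

For a positive definite $d\times d$ matrix $A$, let
$$\rho_A=\int|z\rangle\langle z|\,d\,\mathrm{CN}(0,A)(z),$$
where $|z\rangle$ is the coherent state with amplitude $z\in\mathbb C^d$. The observed state and the background state are
$$R_v=\rho_{aI+\theta vv^*}^{\otimes N},\qquad R_0=\rho_{aI}^{\otimes N}. \tag{1}$$
Throughout, $a,\theta>0$ are fixed and known, and all limits are taken with
$$N\to\infty,\qquad d/N\to y\in(0,\infty). \tag{2}$$
We write $dv$ for the uniform probability measure on the unit sphere of $\mathbb C^d$.

An estimator returns a unit vector $\hat v$. A fresh copy has mean occupation $a+\theta|\hat v^*v|^2$ in that mode, so the squared overlap is the fraction of the source light captured. Define
$$\Omega(d,N)=\sup\ \inf_{|v|=1}\mathbb E_v|\hat v^*v|^2, \tag{3}$$
where the supremum runs over all POVMs on the $N$ copies.

A *$k$-block protocol* proceeds in rounds. In each round it takes at most $k$ fresh copies and applies an arbitrary POVM to all their modes. The block size and the POVM may depend measurably on all earlier outcomes and on private randomness. At most $N$ copies are used, and no quantum system is kept between rounds. Let $\Omega_k(d,N)$ be (3) with the supremum restricted to these protocols.

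**Theorem 2.1 (Collective recovery).** *Under* (2),
$$\Omega(d,N)\longrightarrow\frac{(\theta^2-ya(1+a))_+}{\theta(\theta+y(1+a))}. \tag{4}$$

For a test, the *false-alarm probability* is the probability of declaring a source under $R_0$. The *average power* is that probability under $\int R_v\,dv$.

**Theorem 2.2 (Collective detection).** *Assume* (2).

1. *If $\theta^2>ya(1+a)$, there is a test with exponentially small false-alarm probability whose power tends to one uniformly in $v$.*
2. *If $\theta^2<ya(1+a)$, every sequence of tests with vanishing false-alarm probability has vanishing average power.*

**Theorem 2.3 (Adaptive blocks).** *Assume* (2)*, fix $k\ge1$, and suppose that $\theta^2<y(1+a)^2$.*

1. *Every sequence of $k$-block estimators satisfies $\int\mathbb E_v|\hat v^*v|^2\,dv\to0$. In particular, $\Omega_k(d,N)\to0$.*
2. *Every sequence of $k$-block tests with false-alarm probability at most $e^{-cN}$, for a fixed $c>0$, has vanishing average power.*

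Heterodyne detection is a $1$-block protocol. It gives independent samples from $\mathrm{CN}(0,(1+a)I+\theta vv^*)$. By the classical spiked covariance theorem [16, 2], the squared overlap of the top sample eigenvector with $v$ tends to
$$\frac{(\theta^2-y(1+a)^2)_+}{\theta(\theta+y(1+a))}. \tag{5}$$
Combining (5) with Theorems 2.1 and 2.3 gives the following statement. Call the infimum of the limiting ratios $N/d$ at which the optimal overlap stays bounded away from zero the *critical ratio*.

**Corollary 2.4 (Exact value of joint measurement).** *For fixed $a,\theta>0$, the critical ratio is $a(1+a)/\theta^2$ for collective measurements. For $k$-block protocols it is $(1+a)^2/\theta^2$, for every fixed $k$. The second number is $\gamma$ times the first.*

## 3 Symmetry reduction and the collective overlap

### 3.1 The finite-copy optimum

Assume $d\ge2$, and put
$$q=\frac a{1+a},\qquad p=\frac{a+\theta}{1+a+\theta},\qquad x=\frac pq>1,\qquad \sigma^2=a(1+a).$$
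Let $V^{(d)}_\lambda$ be the irreducible representation of $GL_d$ with highest weight $\lambda$. Write $\pi_\lambda$ for its action and $D_\lambda^{(d)}$ for its dimension. By Howe duality [10], the Fock space of the $N$ copies is $\bigoplus_\lambda V_\lambda^{(d)}\otimes V_\lambda^{(N)}$, where $\lambda$ runs over partitions with at most $\min(d,N)$ parts. The state $\rho_A$ is $\det(I-Q)$ times the second quantization of $Q=A(I+A)^{-1}$. Hence, with $B_v=I+(x-1)vv^*$,
$$R_v=(1-p)^N(1-q)^{N(d-1)}\bigoplus_\lambda q^{|\lambda|}\,\pi_\lambda(B_v)\otimes I .$$

Let $\chi_\lambda=s_\lambda(x,1,\dots,1)/D_\lambda^{(d)}$ be the normalized character of $B_v$. The label $\lambda$ has the law
$$P(\lambda)=(1-p)^N(1-q)^{N(d-1)}q^{|\lambda|}D_\lambda^{(d)}D_\lambda^{(N)}\chi_\lambda, \tag{6}$$
which does not depend on $v$.

Set $l_i=\lambda_i+d-i$ for $1\le i\le d$. Weyl's formula gives
$$\chi_\lambda=\frac{(d-1)!}{(x-1)^{d-1}}\sum_i\frac{x^{l_i}}{\prod_{j\ne i}(l_i-l_j)};$$
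see [8]. The sum is a divided difference of $t\mapsto x^t$, so the Hermite–Genocchi formula yields
$$\chi_\lambda=\frac{(d-1)!}{(x-1)^{d-1}}\int_{t_i\ge0,\ \sum_i t_i=\log x}\exp\Big(\sum_il_it_i\Big)\,dt_2\cdots dt_d . \tag{7}$$

**Proposition 3.1.** *For all $d\ge2$ and $N\ge1$,*
$$\Omega(d,N)=\sum_\lambda P(\lambda)\,\omega_\lambda,\qquad \omega_\lambda=\frac{\chi_{\lambda+e_1}/\chi_\lambda-1}{x-1}\in[0,1]. \tag{8}$$

*Proof.* Formula (7) gives $1\le\chi_{\lambda+e_1}/\chi_\lambda\le x$. Its right side is symmetric and convex in $l$, and $l+e_1$ majorizes $l+e_i$. Thus $\chi_{\lambda+e_i}\le\chi_{\lambda+e_1}$ whenever $\lambda+e_i$ is a partition.

For a POVM $\mathsf M$, the average overlap is $\operatorname{Tr}(\mathcal C\mathcal M)$, where
$$\mathcal C=\int R_v\otimes vv^*\,dv,\qquad \mathcal M=\int\mathsf M(d\hat v)\otimes\hat v\hat v^* .$$
Write $vv^*=(B_v-I)/(x-1)$. By Schur's lemma, $\int\pi_\lambda(B_v)\,dv=\chi_\lambda I$. Likewise, $\int\pi_\lambda(B_v)\otimes B_v\,dv$ acts as $\chi_{\lambda+e_i}$ on the summand $V^{(d)}_{\lambda+e_i}$ of $V^{(d)}_\lambda\otimes\mathbb C^d$.

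It follows that $\mathcal C\preceq T\otimes I$, where $T$ is $\int R_v\,dv$ multiplied by $\omega_\lambda$ on the block $\lambda$. The two sides agree on the summands with $i=1$. Since $\mathcal M\succeq0$ and its partial trace over $\mathbb C^d$ is the identity, the average overlap is at most $\operatorname{Tr}T$. This is the right side of (8).

For equality, first measure $\lambda$. Then apply the POVM $D^{(d)}_\lambda\pi_\lambda(U)|\psi_\lambda\rangle\langle\psi_\lambda|\pi_\lambda(U)^*\,dU$, where $\psi_\lambda$ is a unit highest-weight vector, and report $\hat v=Ue_1$. Since $\psi_\lambda\otimes e_1\in V^{(d)}_{\lambda+e_1}$, the operator $\mathcal M$ is supported on the summands with $i=1$. The procedure is unitarily covariant, so its overlap is the same at every $v$. $\square$

### 3.2 The first two rows

Take a $d\times N$ array of independent geometric variables on $\{0,1,\dots\}$, with mean $a+\theta$ in the last row and mean $a$ elsewhere. We use three standard properties of the Robinson–Schensted–Knuth correspondence:

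- The shape of the array has law (6).
- Its first part $\lambda_1$ is the maximal weight of a monotone lattice path between opposite corners.
- The shape of the first $d-1$ rows interlaces $\lambda$.

Let $G(i,j)$ be the maximal path weight in an $i\times j$ array whose entries all have mean $a$. Johansson's theorem [11, Theorem 1.1] states, in this notation, that
$$N^{-1}G(\lfloor sN\rfloor,\lfloor tN\rfloor)\longrightarrow a(s+t)+2\sigma\sqrt{st}\qquad(s,t>0). \tag{9}$$
A deviation of any fixed size has exponentially small probability. Interlacing gives $\lambda_2\le G(d-1,N)$, so
$$\lambda_2/N\le\Lambda_0+o_P(1),\qquad \Lambda_0=a(1+y)+2\sigma\sqrt y .$$

Split each path at the column where it enters the last row. The optimal weights of the two pieces are monotone in that column, so their laws of large numbers hold uniformly. Therefore, in probability,
$$\frac{\lambda_1}N\longrightarrow\max_{0\le t\le1}\big\{a(y+t)+2\sigma\sqrt{yt}+(a+\theta)(1-t)\big\}.$$
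When $\theta^2>y\sigma^2$, the maximum is attained at $t=y\sigma^2/\theta^2$ and equals
$$\Lambda=a(1+y)+\theta+\frac{y\sigma^2}\theta>\Lambda_0 . \tag{10}$$

### 3.3 Proof of Theorem 2.1

First suppose that $\theta^2>y\sigma^2$. Let $T_2,\dots,T_d$ be independent exponential variables with rates $l_1-l_i$, and put
$$\varphi(l)=\Pr\Big(\sum_{i\ge2}T_i\le\log x\Big),\qquad \xi=\prod_{i\ge2}\Big(1+\frac1{l_1-l_i}\Big).$$
The integral in (7) equals $x^{l_1}\varphi(l)/\prod_{i\ge2}(l_1-l_i)$. Hence
$$\frac{\chi_{\lambda+e_1}}{\chi_\lambda}=\frac x\xi\,\frac{\varphi(l+e_1)}{\varphi(l)} . \tag{11}$$
By the Weyl dimension and hook-content formulas, adding a box to the first row multiplies $D_\lambda^{(d)}$ by $\xi$. It multiplies $D_\lambda^{(N)}$ by $\xi(N+\lambda_1)/(d+\lambda_1)$.

Let $\mathcal G$ be the event $l_1-l_2\ge(\Lambda-\Lambda_0)N/2$. Its probability tends to one. On $\mathcal G$, the quantity $\xi$ is bounded, and it changes by a factor $1+O(1/N)$ when $l_1$ changes by one. Thus, for each fixed integer $j$ and uniformly on $\mathcal G$,
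$$\frac{P(\lambda+je_1)}{P(\lambda)}=(1+o(1))\Big(\frac\xi{\xi_N}\Big)^j\frac{\varphi(l+je_1)}{\varphi(l)},\qquad \xi_N=\frac{d+\lambda_1}{p(N+\lambda_1)} . \tag{12}$$
The left side, restricted to $\mathcal G$, has expectation at most one.

From (10),
$$y+\Lambda=\frac{(a+\theta)(\theta+y(1+a))}\theta,\qquad 1+\Lambda=\frac{(1+a+\theta)(\theta+ya)}\theta .$$
Consequently $\xi_N\to\xi_*=1+y/(\theta+ya)$ in probability. Since $x=1+\theta/(a(1+a+\theta))$, the inequality $\xi_*<x$ is equivalent to $\theta^2>y\sigma^2$.

For $j>0$, the last factor in (12) is at least one. Markov's inequality gives
$$\limsup\Pr\big(\xi>(1+\varepsilon)\xi_N\big)\le(1+\varepsilon)^{-j}$$
for every such $j$. Hence $\xi\le\xi_*+o_P(1)$.

On $\mathcal G$, the sum $\sum T_i$ has mean $\log\xi+O(1/N)$ and variance $O(1/N)$. Since $\xi_*<x$, Chebyshev's inequality now gives $\varphi(l+je_1)\to1$ in probability for every fixed integer $j$. Applying Markov's inequality to (12) with $j<0$ gives $\xi\ge\xi_*-o_P(1)$.

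By (8), (11) and bounded convergence,
$$\Omega(d,N)\longrightarrow\frac{x/\xi_*-1}{x-1}=\frac{\theta^2-y\sigma^2}{\theta(\theta+y(1+a))}.$$

It remains to treat $\theta^2\le y\sigma^2$. Mixing each mode on a beam splitter with a thermal mode of occupation $a$ replaces $\theta$ by any smaller value. Thus $\Omega(d,N)$ is nondecreasing in $\theta$. The limit just computed tends to zero as $\theta\downarrow\sigma\sqrt y$, which proves (4) in the remaining case. $\square$

## 4 The collective detection threshold

*Proof of Theorem 2.2.* For part 1, declare a source when $\lambda_1>N(\Lambda+\Lambda_0)/2$. Under $R_0$, the variable $\lambda_1$ has the law of $G(d,N)$. The claim follows from (9) and (10).

For part 2 we truncate the second moment, as in the classical argument of [17]. Let $K_v$ count the photons in mode $v$ over all copies. Then $R_v=R_0\mathcal L_{v,\theta}$, where
$$\mathcal L_{v,\theta}=\Big(\frac{1-p}{1-q}\Big)^N\Big(\frac pq\Big)^{K_v}$$
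commutes with $R_0$. For unit vectors $v,w$ and any $\theta'>0$ with $\theta'^2|v^*w|^2<\sigma^2$,
$$\operatorname{Tr}R_0\mathcal L_{v,\theta'}\mathcal L_{w,\theta'}=\big(1-\theta'^2|v^*w|^2/\sigma^2\big)^{-N}. \tag{13}$$

To check this, put $A_v=aI+\theta'vv^*$ and $Q_v=A_v(I+A_v)^{-1}$. The one-copy trace is
$$\frac{\det(I-Q_v)\det(I-Q_w)}{(1-q)^d\det(I-Q_vQ_w/q)},$$
and
$$(I+A_v)(I-Q_vQ_w/q)(I+A_w)=(1+a)\big(I-\theta'^2vv^*ww^*/\sigma^2\big).$$
The eigenvalues of $Q_vQ_w/q$ are positive and equal $q$ at $\theta'=0$. By the last identity they cannot reach one in the stated range, so the trace converges.

Let $\Pi_v$ be the spectral projection onto $K_v\le N(a+\theta)+N^{2/3}$, and set $\widehat{\mathcal L}=\int\mathcal L_{v,\theta}\Pi_v\,dv$. Under $R_v$, the count $K_v$ has mean $N(a+\theta)$ and variance $O(N)$. Hence $\|\int R_v\,dv-R_0\widehat{\mathcal L}\|_1\to0$. For an effect $0\preceq E\preceq I$, the Cauchy–Schwarz inequality gives
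$$(\operatorname{Tr}R_0\widehat{\mathcal L}E)^2\le\operatorname{Tr}R_0\widehat{\mathcal L}^2\cdot\operatorname{Tr}R_0E .$$
It therefore suffices to bound $\operatorname{Tr}R_0\widehat{\mathcal L}^2$.

Fix $v,w$. Define $h\ge0$ by $h(1+h)=\theta^2|v^*w|^2/\sigma^2$, and put $\theta'=\theta/(1+h)$, with corresponding parameter $p'$. The right side of (13) is then $(1+h)^N$. Also
$$\mathcal L_{v,\theta}\Pi_v\preceq\exp\big(ND+N^{2/3}\log(p/p')\big)\,\mathcal L_{v,\theta'},$$
where $D$ is the divergence between the geometric laws with means $a+\theta$ and $a+\theta'$. We have
$$D=\int_{\theta'}^\theta\frac{(\theta-r)\,dr}{(a+r)(1+a+r)}\le\int_{\theta'}^\theta\frac{\theta-r}{r^2}\,dr=h-\log(1+h),$$
and $\log(p/p')\le\int_{\theta'}^\theta dr/r\le h$.

Apply these bounds to both $v$ and $w$. Since $2h-\log(1+h)\le h(1+h)$,
$$\operatorname{Tr}R_0\mathcal L_{v,\theta}\Pi_v\mathcal L_{w,\theta}\Pi_w\le e^{c_N|v^*w|^2},\qquad c_N=(N+2N^{2/3})\,\theta^2/\sigma^2 .$$
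Finally, $\int|v^*w|^{2j}dv=j!/(d(d+1)\cdots(d+j-1))\le j!/d^j$. Therefore $\operatorname{Tr}R_0\widehat{\mathcal L}^2\le\sum_j(c_N/d)^j$. This is bounded for large $N$, because $c_N/d\to\theta^2/(y\sigma^2)<1$. $\square$

## 5 The threshold for adaptive blocks

This section proves Theorem 2.3. Put $b=\theta/a$. Since $\theta^2<y(1+a)^2$, we can fix $s_0>0$ and $\tau_*>1/y$ so that
$$\eta=\frac{a+s_0}{1+a+s_0},\qquad\kappa=b\eta\qquad\text{satisfy}\qquad\kappa^2\tau_*<1 . \tag{14}$$
For large $d$ we have $N/d\le\tau_*$. Adding empty blocks, we assume that there are exactly $N$ rounds. We also allow vectors $v$ of any norm in (1).

Constants are uniform in $d$, in the protocol and in its history. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

### 5.1 Latent amplitudes and an enlarged outcome

Fix a history, and suppose the next round applies $\mathsf M$ to $j\le k$ copies. Their state is the mixture of the coherent states $|\sqrt aZ\rangle$, where $Z\in\mathbb C^{d\times j}$ has independent $\mathrm{CN}(0,I+bvv^*)$ columns. Given $Z$, the outcome $o$ has law $\langle\sqrt aZ|\mathsf M(do)|\sqrt aZ\rangle$.

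For the analysis, we enlarge the outcome to
$$O=(o,s,Y),\qquad Y=\sqrt s\,Z+\text{independent standard complex Gaussian noise},$$
where $s$ is independent and uniform on $[0,s_0]$. The protocol ignores $s$ and $Y$. From now on, a history includes these extra variables.

Write $\mathbb P_v$ and $\mathbb E_v$ for the law of $(Z,O)$ in this round, with $v=0$ denoting the background. Let $m=\mathbb E_0[Z\mid O]$ and $\zeta=Z-m$. Let $\Gamma$ be the $dj\times dj$ Hermitian covariance matrix of $Z$ given $O$ under $\mathbb P_0$.

**Lemma 5.1 (Posterior covariance).** *Almost surely $\Gamma\succeq(1-\eta)I$. Moreover, $\mathbb E_0|\Gamma|^2\le kd/s_0$.*

*Proof.* Let $\rho=\rho_{aI}^{\otimes j}$. The Radon–Nikodym theorem for trace-class valued measures gives states $\varrho_o$ with $\rho^{1/2}\mathsf M(do)\rho^{1/2}=\varrho_o\,\mathbb P_0(do)$. Direct calculation in the number basis gives
$$\rho^{-1/2}|\sqrt aZ\rangle=(1+a)^{dj/2}e^{|Z|^2/2}\,|\sqrt{1+a}\,Z\rangle .$$
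So the density of $Z$ given $o$ is proportional to $\langle\sqrt{1+a}\,Z|\varrho_o|\sqrt{1+a}\,Z\rangle$.

Conditioning on $s$ and $Y$ multiplies this density by $e^{-s|Z|^2}|e^{\sqrt s\operatorname{Tr}Y^*Z}|^2$. The density of $Z$ given $O$ therefore has the form $e^{-c|Z|^2}\sum_i|f_i(Z)|^2$, with $c=1+a+s$ and entire functions $f_i$.

In the Bargmann space with weight $e^{-c|Z|^2}$, multiplication by a unit linear form minus a constant is $c^{-1/2}$ times a displaced creation operator. By the commutation relation, it multiplies squared norms by at least $1/c$. Every unit linear form thus has conditional variance at least $1/c\ge1-\eta$.

For the second claim, let $\Gamma_s$ be the conditional covariance at a fixed value of $s$. The derivative formula for the minimum mean-square error in Gaussian noise [7, 6] reads, in complex notation,
$$-\frac d{ds}\mathbb E_0\operatorname{Tr}\Gamma_s=\mathbb E_0\big(|\Gamma_s|^2+|\Gamma_s'|^2\big),$$
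where $\Gamma'_s$ is the conditional pseudo-covariance. Integrate over $[0,s_0]$ and use $\mathbb E_0\operatorname{Tr}\Gamma_0\le kd$. $\square$

With $\beta\sim\mathrm{CN}(0,bI_j)$, the likelihood ratios of $Z$ and of $O$ are
$$\ell_v(Z)=\mathbb E_\beta\,e^{2\operatorname{Re}v^*Z\beta-|v|^2|\beta|^2}=\frac{\exp\{b|Z^*v|^2/(1+b|v|^2)\}}{(1+b|v|^2)^j},\qquad L_v(O)=\mathbb E_0[\ell_v(Z)\mid O]. \tag{15}$$

### 5.2 A Gaussian reference for the posterior

**The prior.** Let $\nu_0=\mathrm{CN}(0,I/d)$. Draw $v$ from the law $\mu_0$ obtained by conditioning $\nu_0$ on $\big||v|^2-1\big|\le1/d$. This event has probability of order $d^{-1/2}$, so $\mathrm{KL}(\mu_0\|\nu_0)=O(\log d)$.

The vector $v/|v|$ is uniform on the sphere. The laws of the $N$ latent columns under $v$ and under $v/|v|$ have divergence $O(N/d^2)\to0$. It is therefore enough to prove Theorem 2.3 with the prior $\mu_0$. Write $\mu_t$ for the posterior of $v$ after $t$ rounds.

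**A spectral cutoff.** For $r\ge2$, define a polynomial with nonnegative coefficients by
$$F_r(u_2,\dots,u_r)=\sum_{n=2}^r\frac rn\,\kappa^n\sum_{\substack{i_1,\dots,i_n\ge2\\ i_1+\dots+i_n=r+n}}u_{i_1}\cdots u_{i_n}.$$
Consider the system $h_r'=F_r(h_2,\dots,h_r)$ with $h_r(0)=1$. For $g(\tau,z)=\sum_{r\ge2}h_r(\tau)z^{r-1}$, it becomes
$$\partial_\tau g=\frac{\kappa^2g}{1-\kappa g}\,\partial_zg,\qquad g(0,z)=\frac z{1-z}.$$
The solution is given implicitly by
$$z=\frac g{1+g}-\frac{\tau\kappa^2g}{1-\kappa g}. \tag{16}$$
At $g=0$, the right side of (16) has derivative $1-\kappa^2\tau$. By (14) this is positive on $[0,\tau_*]$, so $g(\tau,\cdot)$ is analytic near zero throughout that interval. This is where the threshold enters the proof.

The functions $h_r$ are nondecreasing. By Cauchy's estimate, we can fix $M\ge2$ such that
$$h_r(\tau)\le(M/2)^r\qquad(r\ge2,\ 0\le\tau\le\tau_*). \tag{17}$$

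**The recursion.** We construct laws $\nu_t=\mathrm{CN}(0,\Sigma_t)$ determined by the history. In a given round, drop the index $t$ and put $S=d\Sigma$. Let $\Pi$ be the spectral projection of $S$ onto $(M,\infty)$. Define
$$X=(I-\Pi)\,m\,\mathbf 1\{|m|^2\le2kd\},\qquad J=\int\mathbb E_v[XX^*]\,\mu(dv),\qquad J_0=\mathbb E_0[XX^*].$$
Thus $J$ is the conditional mean of $XX^*$ given the history. The update is
$$\Sigma^+=\Sigma+b\,\Sigma XX^*\Sigma,\qquad \Sigma^{\rm new}=\big((\Sigma^+)^{-1}+bJ\big)^{-1}. \tag{18}$$
An empty block changes nothing.

The update is block diagonal with respect to $\Pi$ and leaves the block on the range of $\Pi$ unchanged. On the complementary block, $d\Sigma^{\rm new}\preceq d\Sigma^+\preceq(M+2bkM^2)I$. By induction,
$$\|\Sigma_t\|\le M_1/d,\qquad M_1=M+2bkM^2. \tag{19}$$

**Uniform moment bounds.** Let $\mathcal B=\{v:|v|^2\le M_1+1\}$. This ball contains the support of $\mu$, and $\nu(\mathcal B)\to1$ uniformly by (19). Fix $\alpha_0>1$ with
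$$(\alpha_0-1)\,b\max(M_1+1,\,2kM)\le\tfrac12 .$$
Minkowski's inequality in (15) gives
$$\|L_v\|_{L^{\alpha_0}(\mathbb P_0)}\le\|\ell_v\|_{L^{\alpha_0}(\mathbb P_0)}\le C\qquad(v\in\mathcal B). \tag{20}$$
By Hölder's inequality, events of vanishing $\mathbb P_0$-probability have vanishing $\mathbb P_v$-probability. Likewise, variables with bounded moments of every order under $\mathbb P_0$ have the same property under $\mathbb P_v$.

For a unit vector $w$ determined by the history, Jensen's inequality bounds the moments of $|X^*w|$ under $\mathbb P_0$ by those of a standard Gaussian vector in $\mathbb C^k$. Hence $\|J\|$ and $\|J_0\|$ are bounded. By duality, for every $\mathbb C^j$-valued function $\phi$ of $O$ and every $\alpha>1$,
$$|\mathbb E_0[X\phi]|\le C_\alpha\|\phi\|_{L^\alpha(\mathbb P_0)} . \tag{21}$$

### 5.3 The cutoff affects few directions

**Lemma 5.2.** *In probability, $\max_{t\le N}d^{-1}\operatorname{rank}\Pi_t\to0$.*

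*Proof.* Put $u_i=d^{-1}\operatorname{Tr}S^i$ and $G_i=d^{-1}X^*S^iX$. Both are bounded for each fixed $i$. With $B=(I-\Pi)S^i$,
$$dG_i\preceq m^*Bm=\mathbb E_0[Z^*BZ\mid O]-\mathbb E_0[\zeta^*B\zeta\mid O].$$
Under $\mathbb P_0$, the first term differs from $(\operatorname{Tr}B)I$ by a matrix with mean squared norm $O(d)$. By Lemma 5.1, the second term is at least $(1-\eta)(\operatorname{Tr}B)I$. Using (20) to change measure, we obtain
$$\mathbb E\big[(\|G_i\|-\eta u_i)_+\mid\text{history}\big]=o(1) \tag{22}$$
uniformly in the history.

Let $S^+=d\Sigma^+$. The determinant identity
$$\det(I-zS^+)=\det(I-zS)\,\det\Big(I_j-b\sum_{i\ge2}z^{i-1}G_i\Big)$$
gives, on taking logarithms and comparing coefficients,
$$\operatorname{Tr}(S^+)^r=\operatorname{Tr}S^r+rb\operatorname{Tr}G_{r+1}+\sum_{n=2}^r\frac rn\,b^n\sum_{\substack{i_1,\dots,i_n\ge2\\ i_1+\dots+i_n=r+n}}\operatorname{Tr}(G_{i_1}\cdots G_{i_n}).$$
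The second update in (18) subtracts $(b/d)S^+JS^+$ from $S^+$, up to $O(d^{-2})$ in operator norm. Since $S^+-S$ has bounded rank and norm,
$$\operatorname{Tr}(S^{\rm new})^r=\operatorname{Tr}(S^+)^r-\frac{rb}d\operatorname{Tr}(S^{r+1}J)+O(1/d).$$

The two linear terms combine to $(rb/d)\operatorname{Tr}S^{r+1}(XX^*-J)$, a bounded martingale difference. Each remaining trace is at most $j\prod\|G_i\|$ in absolute value. Let $j_t$ be the size of the block measured after $t$ rounds. Doob's inequality and (22) give, for each fixed $r$ and uniformly in $t\le N$,
$$u_r(t)\le1+\sum_{t'<t}\frac{j_{t'}}d\,F_r\big(u_2(t'),\dots,u_r(t')\big)+o_P(1).$$

Put $\tau_t=d^{-1}\sum_{t'<t}j_{t'}\le\tau_*$. Since $F_r(h(\tau))$ is nondecreasing, the numbers $h_r(\tau_t)$ satisfy the reverse inequality with no error term. The polynomials $F_2,\dots,F_r$ are monotone and Lipschitz on bounded sets of nonnegative arguments. The discrete Gronwall inequality, applied to $\max_{2\le i\le r}(u_i(t)-h_i(\tau_t))_+$, now gives $u_r(t)\le h_r(\tau_t)+o_P(1)$ uniformly in $t$.

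By (17),
$$d^{-1}\operatorname{rank}\Pi_t\le M^{-r}u_r(t)\le2^{-r}+o_P(1).$$
As $r$ is arbitrary, the lemma follows. $\square$

### 5.4 Entropy produced in one round

Fix a history, and let $W$ be the quadratic Wasserstein distance between $\mu$ and $\nu$. With $v\sim\mu$ and $O\sim\mathbb P_v$, define
$$\Delta=\mathbb E\Big[\log L_v(O)-\log\frac{d\nu^{\rm new}}{d\nu}(v)\Big].$$
The next estimate is quadratic in $W$. A linear bound would not suffice for the Gronwall argument in Section 5.5.

**Lemma 5.3.** *There is a constant $C$ such that $\Delta\le C$ always, and the following holds. For every $\varepsilon>0$ there are $\delta>0$ and $d_0$ such that*
$$\Delta\le CW^2+\varepsilon\qquad\text{whenever } d\ge d_0\text{ and }\operatorname{rank}\Pi\le\delta d .$$

*Proof.* For a $d\times j$ matrix $T$, put
$$e_\beta(v;T)=\exp\big(2\operatorname{Re}v^*T\beta-\beta^*T^*\Sigma T\beta\big).$$
This is the density, relative to $\nu$, of the shift of $\nu$ by $\Sigma T\beta$. Gaussian integration gives
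$$\mathbb E_\nu[e_\beta(v;T)\,e_\beta(v;T')]=\exp\big(2\operatorname{Re}\beta^*T^*\Sigma T'\beta\big). \tag{23}$$

Let $G=X^*\Sigma X$, so that $\|G\|\le2kM$. The density of $\mathrm{CN}(0,\Sigma^+)$ relative to $\nu$ is
$$\widetilde L_v=\mathbb E_\beta\,e_\beta(v;X)=\frac{\exp\{b\,v^*X(I+bG)^{-1}X^*v\}}{\det(I+bG)} .$$
By the choice of $\alpha_0$, for every outcome,
$$\|e_\beta(\cdot\,;X)\|_{L^{\alpha_0}(\nu)}\le e^{|\beta|^2/(2b)},\qquad\|\widetilde L\|_{L^{\alpha_0}(\nu)}\le C. \tag{24}$$
On $\mathcal B$, both $L_v$ and $\widetilde L_v$ are bounded below by a positive constant.

The second update in (18) multiplies the density by $\det(I+b\Sigma^+J)\,e^{-bv^*Jv}$. The logarithm of this determinant is $b\operatorname{Tr}\Sigma J+O(1/d)$. Therefore
$$\Delta=\int\Psi\,d\mu+b\int v^*(J-J_0)v\;d(\mu-\nu)+O(1/d), \tag{25}$$
where
$$\Psi(v)=\mathbb E_v\log(L_v/\widetilde L_v)+b\,(v^*J_0v-\operatorname{Tr}\Sigma J_0).$$

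*Step 1: smoothness.* We claim that $\Psi$ and its first two derivatives in any unit direction $w$ are bounded on $\mathcal B$. Denote these derivatives by primes. The ratios $\ell_v'/\ell_v$ and $\ell_v''/\ell_v$ are polynomials in $Z^*v$, $Z^*w$ and their conjugates, with bounded coefficients. They have bounded moments of every order under $\mathbb P_v$.

By (20) and the lower bound on $L_v$, we have $\mathbb E_v(\log L_v)^2\le C$. The function $\mathbb E_v\log L_v$ has first derivative $\mathbb E_v[(\ell_v'/\ell_v)\log L_v]$ and second derivative
$$\mathbb E_v\big(\mathbb E_v[\ell_v'/\ell_v\mid O]\big)^2+\mathbb E_v[(\ell_v''/\ell_v)\log L_v].$$
Both are bounded.

Next, $\log\widetilde L_v$ is quadratic in $X^*v$ with bounded coefficients, and $X^*v$ and $X^*w$ have bounded moments. The product rule then bounds $\mathbb E_v\log\widetilde L_v$ and its two derivatives. This proves the claim. The same calculation shows that $v\mapsto\mathbb E_v|X^*w|^2$ is uniformly Lipschitz on $\mathcal B$. In particular, (25) gives $\Delta\le C$.

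For the remaining assertion, take any sequence of rounds with $d\to\infty$ and $\operatorname{rank}\Pi=o(d)$. It suffices to prove $\Delta\le CW^2+o(1)$, with $C$ independent of the sequence. Passing to subsequences, we may assume that $j$ is constant.

*Step 2: the likelihoods agree.* We show that
$$\mathbb E_\nu\mathbb E_0\big[\mathbf 1_{\mathcal B}(v)\,|L_v-\widetilde L_v|^\alpha\big]\to0\qquad(1\le\alpha<\alpha_0). \tag{26}$$
Under $\mathbb P_0$, let $Z'=m+\zeta'$ be a conditionally independent copy of $Z$ given $O$. By Lemma 5.1 and (19), each entry of $\zeta^*\Sigma\zeta'$ has conditional second moment at most $\|\Sigma\|^2|\Gamma|^2=O_P(1/d)$. Each entry of $\zeta^*\Sigma m$ or $\zeta^*\Sigma X$ has conditional second moment at most $|\Gamma|\,\|\Sigma\|^2|m|^2=O_P(d^{-1/2})$.

Since $|m|^2\le\mathbb E_0[|Z|^2\mid O]$, the event $|m|^2\le2kd$ has probability tending to one. On this event, $m^*\Sigma X=G$ and $m^*\Sigma m-G=m^*\Pi\Sigma m$. The last matrix is positive and has expected trace at most $k\operatorname{Tr}\Pi\Sigma=o(1)$. Thus
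$$Z^*\Sigma Z'-G\to0,\qquad Z^*\Sigma X-G\to0\qquad\text{in probability}. \tag{27}$$

Fix $\beta$. By (23),
$$\mathbb E_\nu\mathbb E_0\big(\mathbb E_0[e_\beta(v;Z)\mid O]-e_\beta(v;X)\big)^2=\mathbb E_0\Big[e^{2\operatorname{Re}\beta^*Z^*\Sigma Z'\beta}-2e^{2\operatorname{Re}\beta^*Z^*\Sigma X\beta}+e^{2\beta^*G\beta}\Big].$$
This tends to zero by (27). The terms are uniformly integrable, because every fixed exponential moment of $|Z|^2/d$ is bounded for large $d$.

Under $\nu\otimes\mathbb P_0$, both $\beta^*Z^*\Sigma Z\beta$ and $|v|^2|\beta|^2$ equal $|\beta|^2\operatorname{Tr}\Sigma+o_P(1)$. Also, $e^{2\operatorname{Re}v^*Z\beta}$ has second moment $\det(I-4|\beta|^2\Sigma)^{-1}$, which is bounded for large $d$. So $e_\beta(v;Z)$ differs from the integrand in (15) by $o(1)$ in $L^1$.

All the functions being compared are nonnegative with mean one. Dominated convergence in $\beta$ therefore proves (26) for $\alpha=1$. Interpolation with (20) and (24) gives the other exponents. The same two bounds, with the lower bounds on $L_v$ and $\widetilde L_v$, make $L_v\log^2(L_v/\widetilde L_v)$ uniformly integrable on $\mathcal B$. Hence
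$$\mathbb E_\nu\big[\mathbf 1_{\mathcal B}\,\mathbb E_v\log^2(L_v/\widetilde L_v)\big]\to0. \tag{28}$$

*Step 3: $\Psi$ and its gradient are small.* Under $\nu$, the variable $v^*J_0v$ has variance $O(1/d)$. Together with (28), this gives $\mathbb E_\nu[\mathbf 1_{\mathcal B}|\Psi|]\to0$.

Write $\nabla=\partial/\partial\bar v$. Since $\mathbb E_v\nabla\log L_v=0$,
$$\nabla\Psi=\mathbb E_v\big[(\nabla\log\ell_v)\log(L_v/\widetilde L_v)\big]-\mathbb E_0\big[(L_v-\widetilde L_v)\nabla\log\widetilde L_v\big]-\big(\mathbb E_0\nabla\widetilde L_v-bJ_0v\big). \tag{29}$$
We show that the norm of each of these three vectors tends to zero in $\nu$-mean on $\mathcal B$.

For the first vector, the score $\nabla\log\ell_v$ has bounded variance in every unit direction. The Cauchy–Schwarz inequality and (28) apply.

For the second, $\nabla\log\widetilde L_v=bX(I+bG)^{-1}X^*v$. Use (21), then Hölder's inequality, (26) and the bounded moments of $X^*v$.

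For the third, put $r_\beta=e_\beta(v;X)-1-2\operatorname{Re}v^*X\beta$. The first two moments of $\beta$ give
$$\mathbb E_0\nabla\widetilde L_v-bJ_0v=\mathbb E_\beta\,\mathbb E_0[X\beta\,r_\beta].$$
Let $X'$ be an independent copy of $X$ under $\mathbb P_0$, and put $c=2\operatorname{Re}\beta^*X^*\Sigma X'\beta$. For fixed $\beta$, the variable $c$ is bounded. Removing the constant and linear terms from (23) gives
$$\mathbb E_\nu\big|\mathbb E_0[X\beta\,r_\beta]\big|^2=\mathbb E_0\big[(X\beta)^*(X'\beta)\,(e^c-1-c)\big].$$
We have $|X'\beta|=O(d^{1/2})$ and $|\Sigma X'\beta|=O(d^{-1/2})$. Condition on $X'$ and use the moment bounds for $X^*w$. The right side is then $O(d^{1/2}\cdot d^{-1})=o(1)$.

By (21) and (24), $\mathbb E_\nu|\mathbb E_0[X\beta\,r_\beta]|$ is at most $C|\beta|(1+|\beta|+e^{|\beta|^2/(2b)})$. This is integrable in $\beta$, so dominated convergence disposes of the third vector. We have proved
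$$\mathbb E_\nu\big[\mathbf 1_{\mathcal B}\,(|\Psi|+|\nabla\Psi|)\big]\to0. \tag{30}$$

*Step 4: transfer from $\nu$ to $\mu$.* Couple $v\sim\mu$ and $v'\sim\nu$ with $\mathbb E|v-v'|^2=W^2$. When $v'\in\mathcal B$, expand $\Psi(v)$ to second order at $v'$. The complementary event has probability $o(1)$. Step 1 and (30) give
$$\int\Psi\,d\mu\le CW^2+o(1).$$

By (24), (26) and $\mathbb E_\nu\widetilde L_v=1$, we have $\mathbb E_\nu[\mathbf 1_{\mathcal B}L_v]\to1$ in $L^\alpha(\mathbb P_0)$ for $1<\alpha<\alpha_0$. Hence
$$\mathbb E_\nu\big[\mathbf 1_{\mathcal B}\,\mathbb E_v|X^*w|^2\big]=w^*J_0w+o(1)$$
uniformly over unit vectors $w$. The Lipschitz bound from Step 1 then yields $\|J-J_0\|\le CW+o(1)$.

By the same coupling, the second term of (25) is at most $C\|J-J_0\|W$. Since $W$ is bounded, this is at most $CW^2+o(1)$. The lemma follows. $\square$

### 5.5 Proof of Theorem 2.3

Let $H_t=\mathbb E\,\mathrm{KL}(\mu_t\|\nu_t)$. Let $I_t$ be the divergence of the law of the history after $t$ rounds, under the prior $\mu_0$, from its law under $v=0$. Bayes' rule gives $d\mu_{t+1}/d\mu_t=L_v/\int L_{v'}\,\mu_t(dv')$. The expected logarithm of the denominator is $I_{t+1}-I_t$. Therefore
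$$(H_{t+1}+I_{t+1})-(H_t+I_t)=\mathbb E\Delta_t .$$

Talagrand's transportation inequality [20] for a complex Gaussian law states that $W^2\le\|\Sigma\|\,\mathrm{KL}(\mu\|\nu)$. By (19), $\mathbb EW_t^2\le M_1H_t/d$. Lemmas 5.2 and 5.3 now give, for every $\varepsilon>0$ and all large $d$,
$$H_{t+1}+I_{t+1}\le\Big(1+\frac{CM_1}d\Big)(H_t+I_t)+2\varepsilon\qquad(0\le t<N).$$
Here $H_0+I_0=O(\log d)$ and $N\le\tau_*d$, and $C$ does not depend on $\varepsilon$. Iterating and then letting $\varepsilon\downarrow0$ gives
$$H_N+I_N=o(d). \tag{31}$$

The estimate $\hat v$ is determined by the final history, including any private randomness. Coupling $\mu_N$ with $\nu_N$ gives
$$\mathbb E|\hat v^*v|^2\le2\,\mathbb EW_N^2+2\,\mathbb E\,\hat v^*\Sigma_N\hat v\le\frac{2M_1(H_N+1)}d\longrightarrow0 .$$
This proves part 1.

For part 2, suppose a test has average power $\pi_N$ and false-alarm probability at most $e^{-cN}$. Data processing gives $I_N\ge cN\pi_N-\log2$. By (31), $\pi_N\to0$. $\square$

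## 6 Worked examples and resource consequences

### 6.1 As many copies as modes

Take $a=0.1$ and $N=d$. The collective threshold is $\theta=\sqrt{0.11}\approx0.332$, and the block threshold is $\theta=1.1$. The limiting optimal overlaps are as follows.

| $\theta$ | $0.3$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|
| Collective | $0$ | $0.175$ | $0.424$ | $0.627$ |
| Blocks of any fixed size | $0$ | $0$ | $0$ | at least $0.450$ |

At $\theta=1$, the bright mode has eleven times the background occupation. A collective measurement finds a mode containing about $42\%$ of the source light. In the same limit, every adaptive protocol with a fixed block size captures a vanishing fraction on average over $v$.

### 6.2 Copy budgets for a given overlap

Solving (4) and (5) for a target overlap $0<\omega<1$ gives the limiting ratios
$$\frac Nd=\frac{(1+a)(a+\omega\theta)}{\theta^2(1-\omega)}\quad\text{(collective)},\qquad \frac Nd=\frac{(1+a)(1+a+\omega\theta)}{\theta^2(1-\omega)}\quad\text{(heterodyne)}.$$
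The first is optimal over all measurements. As $\omega\downarrow0$, their quotient tends to $\gamma$.

If the latent amplitudes could be observed, the classical critical ratio would be $a^2/\theta^2$. The three critical ratios are thus in the proportion $1:\gamma:\gamma^2$ for latent amplitudes, collective measurements and bounded blocks. The factors $\gamma$ and $\gamma^2$ are those found in [19] for polynomial energies. For this task they are exact, and the second applies to every measurement made in blocks of fixed size.

### 6.3 Scope

All limits keep $a$, $\theta$ and $k$ fixed. The proof of Theorem 2.3 gives no rate at which $k$ may grow, and it does not cover protocols that retain quantum memory or revisit a copy. Its testing statement concerns exponentially small false-alarm probabilities only. When $\theta^2\ge y(1+a)^2$, the optimal block overlap lies asymptotically between (5) and (4), and we have not determined its value.
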